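# A Short Proof of the Local Convergence of Eaves' Algorithm for Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eaves' algorithm seeks a stationary point of a function $(u,v)\mapsto(e,f(v))$ on a convex polyhedron by repeated linearization, where $e$ is constant and $f$ is continuously differentiable with positive definite derivatives. Eaves proved that if a stationary point exists, the $v$-iterates converge locally at a superlinear rate, and at a quadratic rate when $f'$ is Lipschitz continuous at the solution. We give a self-contained proof under the same hypotheses. The rate comes from a known monotonicity inequality. The simplification is in the existence of the iterates, which follows from one induction on the number of constraints, without pivoting, fixed point theorems, compactness, or elimination of $u$.

## 1. Introduction

Given a set $Y$ in $R^n$ and a function $g:Y\to R^n$, call $x\in Y$ a *stationary point* of $(Y,g)$ when

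$$(y-x)\cdot g(x)\ge 0\qquad\text{for all } y\in Y .$$

If $n=\ell+m$ and $g(u,v)=(e,f(v))$ with $e\in R^\ell$ constant, we write $(Y,e,f)$ for $(Y,g)$. The $v$-part of a stationary point is called a *$v$-stationary point*.

We work throughout under the hypotheses of Eaves [3].

- $X=\{(u,v):Au+Bv\le C\}$, and $V$ is the projection of $X$ on the $v$-coordinates.
- $f:V\to R^m$ is continuously differentiable, and each $f'(v)$ is positive definite (p.d.), that is, $z\cdot f'(v)z>0$ for $z\ne0$. Symmetry is not required.
- $(X,e,f)$ has a stationary point $x_*=(u_*,v_*)$.

The set $X$ may be unbounded or degenerate, and $u_*$ need not be unique. The form of the problem comes from the PIES energy model, in which demand depends on prices $v$ and the remaining dual variables $u$ of a supply program enter linearly.

For $w\in V$ put
$$f_w(v)=f(w)+f'(w)(v-w),$$
and let $G(w)$ be the $v$-stationary point of $(X,e,f_w)$. The algorithm is $v_{k+1}=G(v_k)$. Eaves' theorem says that $G$ is well defined on all of $V$, that $v_k\to v_*$ superlinearly if $v_0$ is near $v_*$, and that the rate is quadratic if $f'$ is Lipschitz continuous at $v_*$.

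Our proof consists of Lemmas 1 and 2 and the estimate in Section 4. Sections 3 and 5, on which it does not depend, prove the statements that accompany the theorem in [3]. These are that $G$ is a mixing of finitely many Newton methods, that the algorithm terminates under a condition on the optimal face, and that the sets of optimal $u$ converge at least as fast as the $v_k$.

Let us compare this with earlier work. Eaves obtains the iterates from Lemke's algorithm, by way of [2]. He then proves that $G$ is continuous, analyzes Newton's method on each face of $X$, and determines which faces can occur near the solution. Josephy [6] proves convergence under strong regularity, a condition that fails in the variables $(u,v)$ when $u_*$ is not unique.

The simplest earlier argument known to us adds the inequalities that define the iterate and the solution. See Pang and Chan [10], Uko [13], and, for an explicit display, Silva [12, proof of Lemma 9]. Our Lemma 1 and its use in Section 4 are that argument, and we claim no novelty for them. The argument presupposes that the iterate exists, a fact which [12], for example, quotes from [13]. For $\ell>0$ the function $(e,f_w)$ is not strongly monotone, and the usual route to existence takes three further steps:

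1. Eliminate $u$, and show that $\min\{e\cdot u:(u,v)\in X\}$ is attained and is a closed proper convex function of $v$.
2. Construct the proximal map of this function and show that it is nonexpansive.
3. Apply a fixed point theorem, as in Lions and Stampacchia [7].

Lemma 2 replaces all three. The only result it calls on is that an inconsistent system of linear equations has a linear combination reading $-1=0$.

The statement of Lemma 2 is essentially Lemma 10 of [3]; our contribution is its proof. The device of dropping a constraint, and imposing it as an equation if it is then violated, is familiar from Seidel's algorithm for linear programming [11]. Related combinatorial arguments for complementarity problems are due to Murty [9] and to Fukuda and Terlaky [4]. Here the induction is carried out on the polyhedron itself, with no multipliers. We also mention Crouzeix [1], who gives an elementary existence proof for monotone problems on compact sets.

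## 2. Uniqueness and Existence of the Iterates

We use the Euclidean norm and the associated matrix norm. The choice of norm affects only constants. In this section $M$ is a p.d. matrix,
$$q(v)=Mv+b,\qquad g(u,v)=(e,q(v)).$$
Note that $g$ is monotone: $(y-x)\cdot(g(y)-g(x))\ge0$ for all $x$ and $y$.

**Lemma 1:** Let $Y\subset R^n$, and regard $p\in R^m$ as a constant function. Let $x=(u,v)$ be a stationary point of $(Y,e,q)$, let $\bar x=(\bar u,\bar v)$ be one of $(Y,e,p)$, and put $z=v-\bar v$. Then

$$(x-\bar x)\cdot(e,p)+z\cdot Mz\ \le\ z\cdot(p-q(\bar v)), \tag{1}$$

and both terms on the left are nonnegative. In particular, $(Y,e,q)$ has at most one $v$-stationary point.

**Proof:** To get (1), substitute $q(v)=p+Mz-(p-q(\bar v))$ in $(x-\bar x)\cdot(e,q(v))\le0$. The first term is nonnegative because $\bar x$ is stationary, and the second because $M$ is p.d. If $x$ and $\bar x$ are both stationary for $(Y,e,q)$, take $p=q(\bar v)$ to get $z=0$. ⊠

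A *cell* is the solution set of finitely many linear equations and weak linear inequalities. A *descent ray* is a half-line $\{y+td:t\ge0\}$ whose direction has the form $d=(d_u,0)$ with $e\cdot d_u<0$. Thus $d\cdot g(x)<0$ for every $x$. If a cell contains such a ray, then $d$ satisfies the homogeneous constraints of the cell, so the ray may be started from any point of the cell.

**Lemma 2:** If $Y$ is a nonempty cell, then $(Y,g)$ has a stationary point or $Y$ contains a descent ray.

**Proof:** We use induction on the number of inequalities describing $Y$, allowing any number of equations.

If there are no inequalities, then $Y=\{y_0+Ds\}$ for some matrix $D$, with $s$ free. Any solution $s$ of the linear equations $D^Tg(y_0+Ds)=0$ gives a stationary point. If these equations are inconsistent, some linear combination of them reads $-1=0$. That is, some $d=(d_u,d_v)$ in the column space of $D$ has $d\cdot g(x)=-1$ for all $x\in Y$. Comparing $x=y_0+d$ with $x=y_0$ gives $d_v\cdot Md_v=0$. Hence $d_v=0$ and $e\cdot d_u=-1$, and we have a descent ray.

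Otherwise, single out one inequality $a\cdot x\le c$. Let $Y_+$ be the cell obtained by dropping it, and $Y_0$ the cell obtained by making it an equation, so that $Y_0\subset Y\subset Y_+$. By induction, $Y_+$ has a stationary point $x_+$ or a descent ray with direction $d$. If $a\cdot x_+\le c$ in the first case, or $a\cdot d\le0$ in the second, the same point or direction serves for $Y$. So assume $a\cdot x_+>c$ or $a\cdot d>0$, respectively.

Moving from a point of $Y$ toward $x_+$, or along $d$, we reach $Y_0$, which is therefore nonempty. A descent ray in $Y_0$ lies in $Y$, so by induction we may assume that $(Y_0,g)$ has a stationary point $x$. In the second case, put $x_+=x+d$. In both cases we now have

$$x_+\in Y_+,\qquad a\cdot x_+>c,\qquad (x_+-x)\cdot g(x)\le0 .$$

The last inequality holds in the first case because $(x_+-x)\cdot g(x)\le(x_+-x)\cdot g(x_+)\le0$, and in the second because $d\cdot g(x)<0$.

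For any $y\in Y$ there is a $\theta\in(0,1]$ with $\theta y+(1-\theta)x_+\in Y_0$. Since $x$ is stationary on $Y_0$,

$$0\ \le\ \theta\,(y-x)\cdot g(x)+(1-\theta)(x_+-x)\cdot g(x)\ \le\ \theta\,(y-x)\cdot g(x).$$

Thus $x$ is a stationary point of $(Y,g)$. ⊠

The cell $X$ contains no descent ray, since starting one at $x_*$ would contradict the stationarity of $x_*$. Taking $q=f_w$ in Lemmas 1 and 2, we conclude that $G(w)$ exists, is unique, and lies in $V$, for every $w\in V$.

## 3. Newton's Method and Mixing

Let $X_1,\dots,X_h$ be the affine hulls of the nonempty faces of $X$, and let $\pi_i$ be the orthogonal projection on $X_i$. Following [3], consider Newton's method for the equation
$$\pi_i\big(x-(e,f(v))\big)-x=0,\qquad x=(u,v).$$
Because $\pi_i$ is affine, the linearization at a point with $v$-part $w$ is obtained by replacing $f$ with $f_w$. It says that $x\in X_i$ and that $(e,f_w(v))$ is orthogonal to $X_i$. Equivalently, $x$ is a stationary point of $(X_i,e,f_w)$. By Lemma 1 all such $x$ have the same $v$-part, which we call $G_i(w)$ when it exists.

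**Lemma 3:** For each $w\in V$ there is an $i$ with $G(w)=G_i(w)$.

**Proof:** A stationary point $x=(u,v)$ of $(X,e,f_w)$ lies in the relative interior of some face, with affine hull $X_i$, say. If $d$ is parallel to $X_i$, then $x\pm\varepsilon d\in X$ for small $\varepsilon>0$. Hence $d\cdot(e,f_w(v))=0$. ⊠

## 4. Rate of Convergence

Let $\alpha>0$ be the least eigenvalue of the symmetric part of $f'(v_*)$, and put

$$\omega(t)=\sup\{\|f'(v)-f'(v_*)\|: v\in V,\ \|v-v_*\|\le t\}.$$

The function $\omega$ is nondecreasing and tends to $0$ with $t$. Fix $\delta>0$ with $3\omega(\delta)<\alpha$.

**Theorem:** Under the hypotheses of Section 1, $G:V\to V$ is well defined, and for $w\in V$ with $t=\|w-v_*\|\le\delta$,

$$\|G(w)-v_*\|\le\frac{3\,\omega(t)}{\alpha}\,\|w-v_*\|. \tag{2}$$

If $v_0\in V$ and $\|v_0-v_*\|\le\delta$, then $v_k=G^k(v_0)$ converges superlinearly to $v_*$. If moreover $\|f'(v)-f'(v_*)\|\le L\|v-v_*\|$ for $v\in V$ near $v_*$, then for all large $k$,

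$$\|v_{k+1}-v_*\|\le\frac{3L}{\alpha}\,\|v_k-v_*\|^2 .$$

**Proof:** Section 2 shows that $G$ is well defined. Let $x=(u,G(w))$ be a stationary point of $(X,e,f_w)$, and put $z=G(w)-v_*$. Since $V$ is convex,

$$f(v_*)-f_w(v_*)=\int_0^1\big[f'(w+s(v_*-w))-f'(w)\big](v_*-w)\,ds ,$$

and this vector has norm at most $2\omega(t)t$. Lemma 1 with $q=f_w$, $\bar x=x_*$ and $p=f(v_*)$ therefore gives

$$(x-x_*)\cdot(e,f(v_*))+z\cdot f'(w)z\ \le\ 2\,\omega(t)\,t\,\|z\|. \tag{3}$$

The first term is nonnegative, and the second is at least $(\alpha-\omega(t))\|z\|^2\ge\frac23\alpha\|z\|^2$. This proves (2).

The factor in (2) is at most $3\omega(\delta)/\alpha<1$, so the iterates stay within $\delta$ of $v_*$ and converge to it. The factor then tends to $0$, which is superlinear convergence. Under the Lipschitz condition, $\omega(t)\le Lt$ for small $t$, and (2) gives the quadratic bound. ⊠

The proof did not use the uniqueness of $v_*$, but this is immediate. If $v_*+z$ is also $v$-stationary for $(X,e,f)$, adding the two defining inequalities gives $\int_0^1 z\cdot f'(v_*+sz)z\,ds\le0$, so $z=0$.

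## 5. Termination and the Sets $U(v)$

For $v\in V$ let $U(v)$ be the set of $u$ minimizing $e\cdot u$ subject to $(u,v)\in X$. Two observations about these sets are stated at the end of [3]. Both follow from Hoffman's error bound [5], which can be proved by the same induction as Lemma 2.

**Lemma 4:** For a finite system of linear equations and weak inequalities there is a constant $\kappa$, independent of the right-hand sides, with the following property. If the system is solvable and $y$ violates no constraint by more than $\varepsilon\ge0$, then some solution lies within $\kappa\varepsilon$ of $y$.

**Proof:** For a system of equations $Ex=r$, take $x=y+E^+(r-Ey)$, where $E^+$ is a fixed linear right inverse of $E$ on its range.

Otherwise let $Y$ be the solution set, single out an inequality $a\cdot x\le c$, and form $Y_+$ and $Y_0$ as before. Let $\kappa_+$ and $\kappa_0$ be their constants, given by induction. Choose $x_+\in Y_+$ within $\kappa_+\varepsilon$ of $y$. If $a\cdot x_+\le c$, we are done. If not, the segment from $x_+$ to a point of $Y$ meets $Y_0$, so $Y_0$ is nonempty. The point $x_+$ violates only one constraint of $Y_0$, by the amount $a\cdot x_+-c\le(1+\|a\|\kappa_+)\varepsilon$. Hence some point of $Y_0\subset Y$ lies within $\kappa_0(1+\|a\|\kappa_+)\varepsilon$ of $x_+$. ⊠

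The next proof derives termination from linear growth away from the solution set, an idea familiar from the theory of weak sharp solutions; see Marcotte and Zhu [8].

**Lemma 5:** Suppose the face $\varphi=\{x\in X:(x-x_*)\cdot(e,f(v_*))=0\}$ equals $U(v_*)\times\{v_*\}$. Then $G(w)=v_*$ for all $w\in V$ near $v_*$. Hence the sequence in the Theorem reaches $v_*$ in finitely many steps.

**Proof:** Take $x$, $z$ and $t$ as in (3). Every point of $\varphi$ has $v$-part $v_*$, so Lemma 4 for the system defining $\varphi$, followed by (3), gives

$$\|z\|\le\kappa\,(x-x_*)\cdot(e,f(v_*))\le2\kappa\,\omega(t)\,t\,\|z\| .$$

For small $t$ this forces $z=0$. ⊠

**Lemma 6:** The sets $U(v)$, $v\in V$, are nonempty. There is an $\eta$ such that the Hausdorff distance between $U(v)$ and $U(\bar v)$ is at most $\eta\|v-\bar v\|$ for all $v,\bar v\in V$.

**Proof:** The points of $X$ with a given $v$-part form a nonempty cell with no descent ray. Lemma 2, with any $q$, gives a stationary point of this cell, and that point minimizes $e\cdot u$. Call the minimum $\mu(v)$.

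A point $u\in U(v)$ violates the system $Au\le C-B\bar v$ by at most $\|B\|\,\|v-\bar v\|$. By Lemma 4, $\mu(\bar v)\le\mu(v)+K\|v-\bar v\|$ for a constant $K$, and the same holds with $v$ and $\bar v$ exchanged. So $u$ violates the system
$$Au\le C-B\bar v,\qquad e\cdot u\le\mu(\bar v),$$
which defines $U(\bar v)$, by at most $\max(\|B\|,K)\,\|v-\bar v\|$. Apply Lemma 4 once more, and then exchange $v$ and $\bar v$. ⊠

In particular, the distance between $U(v_k)$ and $U(v_*)$ is at most $\eta\|v_k-v_*\|$.

## 6. Bibliography

[1] CROUZEIX, J.-P., An Elementary Proof of the Existence of Solutions of a Monotone Variational Inequality in the Finite-Dimensional Case, *J. Optim. Theory Appl.* 168 (2016), 441–445.

[2] EAVES, B. C., Computing Stationary Points, *Math. Prog. Study* 7 (1978), 1–14.

[3] EAVES, B. C., A Locally Quadratically Convergent Algorithm for Computing Stationary Points, TR SOL 78-13, Department of Operations Research, Stanford University (May 1978).

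[4] FUKUDA, K., and T. TERLAKY, Linear Complementarity and Oriented Matroids, *J. Oper. Res. Soc. Japan* 35 (1992), 45–61.

[5] HOFFMAN, A. J., On Approximate Solutions of Systems of Linear Inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[6] JOSEPHY, N. H., Newton's Method for Generalized Equations and the PIES Energy Model, Ph.D. Thesis, University of Wisconsin–Madison (1979).

[7] LIONS, J.-L., and G. STAMPACCHIA, Variational Inequalities, *Comm. Pure Appl. Math.* 20 (1967), 493–519.

[8] MARCOTTE, P., and D. ZHU, Weak Sharp Solutions of Variational Inequalities, *SIAM J. Optim.* 9 (1998), 179–189.

[9] MURTY, K. G., Note on a Bard-Type Scheme for Solving the Complementarity Problem, *Opsearch* 11 (1974), 123–130.

[10] PANG, J.-S., and D. CHAN, Iterative Methods for Variational and Complementarity Problems, *Math. Prog.* 24 (1982), 284–313.

[11] SEIDEL, R., Small-Dimensional Linear Programming and Convex Hulls Made Easy, *Discrete Comput. Geom.* 6 (1991), 423–434.

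[12] SILVA, G. N., Local Convergence of Newton's Method for Solving Generalized Equations with Monotone Operator, arXiv:1603.05280 (2016).

[13] UKO, L. U., Generalized Equations and the Generalized Newton Method, *Math. Prog.* 73 (1996), 251–268.
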